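# Optimal Stage Storage for Adjoints of Implicit Multistage Time-Stepping Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how many vectors must be checkpointed to compute the discrete adjoint of an implicit Runge–Kutta method without repeating a nonlinear solve. The step size is fixed, and the right-hand side is a black box whose evaluations do not count as recomputations. For the Gauss, Radau IIA and Lobatto IIIA methods, which include backward Euler and Crank–Nicolson, we show that $\lfloor N/2\rfloor+1$ of the $N$ stage values suffice. The others are recovered to within a constant times the residual of the forward solves, independently of stiffness and of the number of steps.

We then determine the minimal storage for a general tableau in two settings. The first assumes exact solves, distinct stage points, and continuous encoding and decoding. The second assumes inexact solves, distinct stage times and linear encoding, and it demands uniform accuracy over dissipative problems. In both, storing a subset of the stage values is optimal. In the second, our scheme is optimal to within one vector. In the first, for methods that are not first-same-as-last, the asymptotic storage per step is a multiple of $1/2$ determined by a single step, and it is at least $\lfloor q/2\rfloor$ for stage order $q$.

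**Keywords:** checkpointing, adjoint method, implicit Runge–Kutta methods, Hermite interpolation, stage order.

## 1 Introduction

Discrete adjoints supply the gradients used in optimization and inverse problems governed by time-dependent equations. They traverse the forward computation in reverse, so its intermediate results must be stored or recomputed. Recomputation is especially costly for stiff problems, where every step involves a nonlinear solve.

Let $\dot u=f(t,u)$, $u\in\mathbb R^d$, be integrated over $m$ steps of size $h$ by an $\ell$-stage Runge–Kutta method with $\sum_i b_i=1$ and $c_i=\sum_j a_{ij}$. In terms of the *slopes* $K_{n,i}=hf(t_{n-1}+c_ih,U_{n,i})$, step $n$ reads

$$
U_{n,i}=u_{n-1}+\sum_{j=1}^{\ell}a_{ij}K_{n,j},\qquad u_n=u_{n-1}+\sum_{j=1}^{\ell}b_jK_{n,j}.\tag{1}
$$

The adjoint step depends on the forward sweep only through the stage values:

$$
\lambda_{n,i}=h\,f_u(t_{n-1}+c_ih,U_{n,i})^T\Big(b_i\lambda_n+\sum_j a_{ji}\lambda_{n,j}\Big),\qquad \lambda_{n-1}=\lambda_n+\sum_i\lambda_{n,i}.\tag{2}
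$$

The `Revolve` algorithm of Griewank and Walther [3] minimizes recomputation when checkpoints hold solutions. Zhang and Constantinescu [14] also allow stage values, and their `CAMS` algorithm avoids recomputation once the stage values fit in memory. Related dynamic programs appear in [1, 4, 10]. All these schedules treat the data of a step as opaque, so they need storage for every distinct stage of a step that is not recomputed. Reversible solvers [11] need only constant memory, but they replace the integrator with a different one.

Stage values are tied together by (1), however, and a stored stage value yields its slope after one evaluation of $f$. We therefore ask how many of them have to be stored.

Eliminating stages by Hermite interpolation is an old device for reducing the number of unknowns. It underlies the Lobatto transcriptions used in optimal control [6, 7] and is closely related to mono-implicit methods [2, 13]. We borrow it for the construction in Section 3. We are not aware of earlier work on the minimal storage needed to recover the stages without a solve.

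We make four contributions.

1. We halve the storage for three families of collocation methods, with an error bound that does not depend on stiffness (Theorem 1).
2. We determine the minimal storage for exact recovery by continuous schemes when the stage points are distinct (Theorem 2). We do the same for stiffness-uniform recovery from linear encodings when the stage times are distinct (Theorem 3).
3. For methods that are not first-same-as-last, we express the first minimum through four integers attached to one step (Theorem 5). We also bound it by the stage order and evaluate it for four classical families (Theorem 6, Corollary 7).
4. For such methods with positive storage per step, we find the minimal number of recomputations, up to an additive constant, when solves are exact and the number of steps is at most proportional to the memory (Proposition 8).

## 2 Optimal storage problems for implicit schemes

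### 2.1 Repeated solves as a performance metric

As in [14], a *checkpointing unit* holds one vector in $\mathbb R^d$, and a *recomputation* solves (1) again from $u_{n-1}$. We do not charge for vector operations or for evaluations of $f$. This is a reasonable idealization for implicit methods, since each Newton iteration already contains an evaluation of $f$ and a linear solve. It is not appropriate for explicit methods. Arithmetic is exact throughout.

A method is *first-same-as-last* (FSAL) if the first row of $A=(a_{ij})$ is zero and the last row is $b^T$. For such methods we identify stages $(n,\ell)$ and $(n+1,1)$. The total number of stages is then $N=m(\ell-1)+1$; otherwise it is $N=m\ell$.

We number the stages consecutively and write $\tau_j$, $U_j$ and $K_j$ for their times, values and slopes. The pair $(\tau_j,U_j)$ is a *stage point*. Standard facts about particular methods are taken from [5, Section IV.5].

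### 2.2 Minimizing the storage

Fix an integer $\nu\ge0$. A *call* at a point $(t,x)$ returns $f$ and its derivatives up to order $\nu$ there. A *recovery scheme* has two parts.

- The *encoder* produces a code in $\mathbb R^M$ from the forward sweep.
- The *decoder* makes a fixed finite number $Q$ of calls and then outputs the stage values. Each call point, and the output, is a function of the code and the earlier answers.

The number $Q$ may be arbitrarily large.

A *run* is a pair $(f,\xi)$, where $f$ is smooth and $\xi=(u_0,K_1,\dots,K_N)$ satisfies $K_j=hf(\tau_j,U_j(\xi))$, with $U_j(\xi)$ given by (1). Two runs are close if their $\xi$ are close and the difference of their right-hand sides is uniformly small in $C^\nu$. A scheme is *continuous* if the code depends continuously on the run and the decoder's functions are continuous. The encoder may thus use all of $f$.

**Problem 1** ($Prob_{\rm exact}(m)$). Let $\mathcal O$ be a nonempty open set of runs, each with $N$ distinct stage points. Find the least $M$ for which a continuous scheme recovers all stage values exactly on $\mathcal O$.

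In practice the solves stop at a tolerance. Let $Y$ be the vector space of lists $y$ of all the $u_n$, $U_j$ and $K_j$, where a solution that the tableau makes equal to a stage is listed only once. The *residual* $\delta(y)$ is the largest norm of the difference between the two sides of an equation in (1). An *inexact run* is a pair $(f,y)$ with $K_j=hf(\tau_j,U_j)$ for all $j$. We call $f$ *dissipative* if $\langle f(t,u)-f(t,v),u-v\rangle\le0$ for all $t,u,v$.

**Problem 2** ($Prob_{\rm stiff}(m)$). Assume that the $N$ stage times are distinct and that the encoder is a linear map $E:Y\to\mathbb R^M$. The decoder need not be continuous. Find the least $M$ for which some scheme has error at most $C\delta(y)$ on all inexact runs with smooth dissipative $f$, with $C$ independent of the run.

## 3 Checkpointing scheme based on Hermite interpolation

### 3.1 Storing every other stage

Subtracting two consecutive Crank–Nicolson steps eliminates $f(t_n,u_n)$ and gives

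$$
u_n=\tfrac12(u_{n-1}+u_{n+1})+\tfrac h4\big(f(t_{n-1},u_{n-1})-f(t_{n+1},u_{n+1})\big).
$$

This is an identity for the discrete solution and has no truncation error.

For example, [14] reverses 10 steps of a stiffly accurate two-stage method with 6 units, using 12 recomputations with `Revolve` and 6 with `CAMS`. For Crank–Nicolson, storing $u_0,u_2,\dots,u_{10}$ in the same 6 units removes all of them.

In general, the *alternate-stage scheme* stores $U_j$ for every odd $j$, together with $U_N$. It uses $\lfloor N/2\rfloor+1$ units.

### 3.2 Accuracy of the scheme

**Theorem 1.** *For a Gauss, Radau IIA or Lobatto IIIA method, the alternate-stage scheme recovers every stage value of every inexact run with error at most $C\delta$, where $C$ depends only on the tableau. The recovered values are linear combinations of the stored values and their slopes. They can be produced in reverse order of the steps with $O(\ell)$ work vectors and one evaluation of $f$ per stored stage.*

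*Proof.* Let $\pi_n$ be the polynomial of degree at most $\ell$ with $\pi_n(0)=u_{n-1}$ and $\pi_n'(c_i)=K_{n,i}$ for all $i$. Since these are collocation methods,

$$
\|\pi_n(c_i)-U_{n,i}\|\le\delta,\qquad \|\pi_n(1)-\pi_{n+1}(0)\|\le\delta.\tag{3}
$$

A stored stage therefore gives a value of $\pi_n$ to within $\delta$ and a derivative exactly. We construct approximations $\tilde\pi_n$ from these Hermite data and output $\tilde\pi_n(c_i)$. Every step falls under one of four cases.

*Case 1: The step has at least $(\ell+1)/2$ stored stages.* We interpolate $\ell+1$ of the data, omitting one derivative if $\ell$ is even. Hermite interpolation is a fixed linear map, so the error is $O(\delta)$.

*Case 2: Gauss or Radau IIA, $\ell$ odd, $n$ even and $n<m$.* The stored abscissae $c_2,c_4,\dots,c_{\ell-1}$ lie in $(0,1)$ and give $\ell-1$ conditions. Both neighboring steps fall under Case 1. We add the conditions $\tilde\pi_n(0)=\tilde\pi_{n-1}(1)$ and $\tilde\pi_n(1)=\tilde\pi_{n+1}(0)$. By (3), the error is again $O(\delta)$.

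*Case 3: Gauss or Radau IIA, $\ell$ even and $n<m$.* The stored abscissae $c_1,c_3,\dots,c_{\ell-1}$ give $\ell$ conditions, and we add $\tilde\pi_n(1)=\tilde\pi_{n+1}(0)$. The basis polynomial for this last condition is $\prod_{i\text{ odd}}(\theta-c_i)^2/(1-c_i)^2$. Hence $e_n=\|\tilde\pi_n(0)-\pi_n(0)\|$ satisfies

$$
e_n\le\gamma e_{n+1}+O(\delta),\qquad \gamma=\prod_{i\text{ odd}}\Big(\frac{c_i}{1-c_i}\Big)^2 .
$$

For Gauss methods $1-c_i=c_{\ell+1-i}$, so $\gamma=\prod_{i\text{ odd}}(c_i/c_{i+1})^2<1$.

For Radau IIA, let $g_1<\dots<g_{\ell-1}$ be the Gauss abscissae for $\ell-1$ stages. The Radau abscissae are the zeros of the difference of the shifted Legendre polynomials of degrees $\ell$ and $\ell-1$. They therefore interlace with the $g_i$, and $c_i<g_i$. Since $1-g_i=g_{\ell-i}$ and $\ell$ is even, we have $\prod_{i\text{ odd}}g_i/(1-g_i)=1$. Thus $\gamma<1$ here as well.

The last step falls under Case 1. It follows that $e_n=O(\delta)$ uniformly in $n$ and $m$, and then $\tilde\pi_n-\pi_n=O(\delta)$ on $[0,1]$.

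*Case 4: Lobatto IIIA and $\ell$ even.* Group the steps into pairs $(n,n+1)$ with $n$ odd. An unpaired last step falls under Case 1. The first step of a pair stores $c_1,c_3,\dots,c_{\ell-1}$ and the second stores $c_2,c_4,\dots,c_\ell$.

To these $2\ell$ conditions we add continuity of the value and the derivative at the common endpoint. The true polynomials satisfy all $2\ell+2$ conditions to within $\delta$, so it suffices to show that this square system is nonsingular.

A solution of the homogeneous system has the form

$$
\alpha\prod_{i\text{ odd}}(\theta-c_i)^2,\qquad \alpha'\prod_{i\text{ even}}(\theta-c_i)^2 .
$$

The first product has a positive logarithmic derivative at $1$, and the second has a negative one at $0$. The continuity conditions thus force $\alpha=\alpha'=0$.

In every case a step uses only data from itself and its neighbors, and the only recursion, in Case 3, runs backward in time. This gives the claims about work. ∎

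No Lipschitz constant enters the bound, because $f$ is evaluated only at vectors stored by the forward sweep.

## 4 Optimal storage for general multistage schemes

We now regard $u_0,K_1,\dots,K_N$ as indeterminates and let $V$ be the $(N+1)$-dimensional space of real linear forms in them. By (1), every $U_j$ and $u_n$ belongs to $V$.

A subspace $X\subseteq V$ is *closed* if $U_j\in X$ implies $K_j\in X$. We single out two kinds of sets $S$ of stages.

- $S$ is *forcing* if $V$ is the only closed subspace containing all $U_j$ with $j\in S$.
- $S$ is *spanning* if every $U_j$ lies in $\operatorname{span}\{U_i,K_i:i\in S\}$.

Let $\sigma(m)$ and $\kappa(m)$ be the least sizes of a forcing set and a spanning set, respectively. A closed subspace containing every $U_j$ contains every $K_j$ and hence $u_0$. Thus $\sigma(m)\le\kappa(m)$.

### 4.1 Exact solves

**Theorem 2.** *For every Runge–Kutta method and every set $\mathcal O$ as in Problem 1, the solution to $Prob_{\rm exact}(m)$ is $M=d\,\sigma(m)$.*

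*Proof.* Store a smallest forcing set. Whenever a stage value is a linear combination of known vectors, form it and evaluate its slope. This process ends in a closed subspace, so it recovers all stages.

For the lower bound, take a continuous scheme that is exact on $\mathcal O$, and append one call at each of the $N$ recovered stage points. A call *hits* stage $j$ if it is made at $(\tau_j,U_j)$. It *misses* if it hits no stage.

*A fixed pattern of hits.* Choose a run $(f,\xi)\in\mathcal O$ that minimizes the number of pairs $(k,j)$ for which call $k$ hits stage $j$. Call points depend continuously on the run, so no new pair appears in a neighborhood of this run. By minimality, no pair disappears there either. Renumber the stages in the order of their first hits.

*A forcing set.* Scan the list $U_1,K_1,U_2,K_2,\dots,U_N,K_N$, and keep each form that is not in the span of its predecessors. The kept forms are a basis of $V$. Let $S$ be the set of $j$ for which $U_j$ is kept. By induction along the list, $S$ is forcing.

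Let $W\subseteq\mathbb R^{d(N+1)}$ be the subspace on which all kept slopes vanish. Then $\dim W=d|S|$. For nonzero $w\in W$, the first form in the list that does not vanish on $w$ is a kept form, so it is some $U_j$.

*A family of runs.* Choose smooth functions $\chi_j(t,u)$ that equal $1$ near $(\tau_j,U_j(\xi))$. We take their supports to be compact, pairwise disjoint, and free of the missing calls of the chosen run. For $\eta$ near $\xi$, put

$$
f_\eta=f+\sum_j\chi_j\cdot\Big(h^{-1}K_j(\eta)-f(\tau_j,U_j(\eta))\Big).
$$

Then $(f_\eta,\eta)$ is a run in $\mathcal O$, it depends continuously on $\eta$, and $f_\xi=f$. In this run a missing call stays outside the supports, so it receives the answer for $f$. A call that hits stage $j$ receives $K_j(\eta)/h$ and the derivatives of $f$ at the call point.

*Injectivity.* Suppose that distinct points $\eta,\eta'\in\xi+W$ near $\xi$ have the same code. Let $U_j$ be the first form on which they differ. All earlier stages have equal values and slopes in the two runs. By induction on the calls, the decoder makes the same calls and receives the same answers before the first hit of stage $j$. That hit is therefore made at the same point in both runs, which contradicts $U_j(\eta)\ne U_j(\eta')$.

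The code is thus a continuous injective function on an open subset of $\xi+W$. Invariance of domain gives $M\ge d|S|\ge d\sigma(m)$. ∎

**Remark 1.** The set $\mathcal O$ may be arbitrarily small. The bound therefore covers programs with branches, provided that they follow a single continuous branch on some such set. For a fixed order of the stages, the count $|S|$ is a version of the minimal rank of a triangular matrix completion, studied by Kaashoek and Woerdeman [9].

### 4.2 Inexact solves and stiff problems

A forcing set can be numerically useless. For backward Euler, $u_{n-1}=u_n-hf(t_n,u_n)$ shows that $\sigma(m)=1$. But for $f=-Lu$ with $L>0$, this recursion multiplies errors by $1+hL$ at every step. The next result shows that, with linear encodings, no decoder can remove such a dependence on stiffness without extra storage.

**Theorem 3.** *For every Runge–Kutta method with distinct stage times, the solution to $Prob_{\rm stiff}(m)$ is $M=d\,\kappa(m)$.*

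*Proof.* Let $Y_0\subseteq Y$ be the subspace of lists with zero residual. If a spanning set is stored, the recovery error is a linear function of $y$ that vanishes on $Y_0$. It is therefore at most $C\delta(y)$.

Conversely, suppose that a scheme with $M<d\kappa(m)$ has error at most $C\delta$. For a set $H$ of stages, define

$$
L_H=\{y\in Y:\ Ey=0,\ K_j(y)=0\text{ for }j\in H\}.
$$

Call $H$ *admissible* if $U_j$ vanishes on $L_H$ for every $j\in H$.

*An undetected direction.* We claim that for admissible $H$, some stage value does not vanish on $L_H\cap Y_0$. Assume otherwise. Choose $H'$ so that the $U_j$, $j\in H'$, give a basis for the stage forms modulo $\operatorname{span}\{U_j,K_j:j\in H\}$. Then $H\cup H'$ is spanning.

Let $Z_1\subseteq Y$ consist of the lists whose only nonzero entries are the $U_j$ with $j\in H$. Choose $Z_2\subseteq Y_0$ of dimension $d|H'|$ on which $U_j$ and $K_j$ vanish for $j\in H$, and on which $(U_j)_{j\in H'}$ is injective.

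If $E(z_1+z_2)=0$ with $z_i\in Z_i$, then $z_1+z_2\in L_H$, and admissibility gives $z_1=0$. Then $z_2\in L_H\cap Y_0$, and our assumption gives $z_2=0$. Hence $M\ge d(|H|+|H'|)\ge d\kappa(m)$, a contradiction.

There are finitely many sets $H$. So there is an $\alpha>0$ such that every admissible $H$ has a unit vector $w_H\in L_H\cap Y_0$ with $\max_j\|U_j(w_H)\|\ge\alpha$.

*Answering the calls.* For $0<\varepsilon\le1$, give $Y$ the norm

$$
\|y\|_\varepsilon^2=|y_0|^2+\varepsilon^{-2}|y_1|^2,\qquad y=y_0+y_1,\quad y_0\in Y_0,\quad y_1\perp Y_0 .
$$

On its unit ball we have $\delta\le C'\varepsilon$ and $\|K_j/h\|_\infty<\Lambda$, with $C'$ and $\Lambda$ independent of $\varepsilon$. Choose smooth functions $\chi_j(t)\ge0$ with disjoint supports and $\chi_j(\tau_j)=1$.

We run the decoder on the code $0$, maintaining an admissible set $H$ and a closed ball $B$ in a translate of $L_H$. Initially $H=\emptyset$ and $B$ is the unit ball of $\ker E$. A call $(t,x)$ with $t$ outside all the supports is answered by zero.

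Suppose that $t\in\operatorname{supp}\chi_j$. We first shrink $B$ until each component of $x-U_j$ has a constant sign on $B$, possibly zero. A nonconstant affine function has a constant nonzero sign on some subball of one third the radius, so the radius decreases by a factor of at most $3^d$. Let $z\in\{-1,0,1\}^d$ be the sign vector.

- If $z\ne0$, we answer as for the field $-\chi_j(t)\Lambda z$.
- If $z=0$, then $U_j=x$ throughout $B$. We add $j$ to $H$ and replace $B$ by its section through the center on which $K_j$ is constant. This preserves the radius and admissibility. We answer as for the field $\chi_j(t)K_j/h$.

After all $Q$ calls, $B$ has radius at least $3^{-dQ}$.

*Realizing the answers.* For $y$ in the final ball and $\mu>0$, define the convex functions

$$
\Psi_j(u)=\max\Big\{\Lambda\sum_{i=1}^d\big(|(u-U_j)_i|-\mu\big)_+,\ \ \mu-\langle K_j/h,\,u-U_j\rangle\Big\}.
$$

Near $U_j$, the function $\Psi_j$ is affine with gradient $-K_j/h$. For small $\mu$, it is also affine with gradient $\Lambda z$ near each of the finitely many call points $x\ne U_j$ made in the support of $\chi_j$. Here we use $\Lambda>\|K_j/h\|_\infty$.

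Smoothing with a narrow symmetric mollifier preserves convexity and leaves $\Psi_j$ unchanged near these points. After smoothing, $f=-\sum_j\chi_j(t)\nabla\Psi_j(u)$ is smooth and dissipative. It reproduces all our answers, and $(f,y)$ is an inexact run.

The decoder therefore gives the same output for the center $y$ of $B$ and for $y+3^{-dQ}w_H$. Consequently $3^{-dQ}\alpha\le2CC'\varepsilon$, which is false for small $\varepsilon$. ∎

### 4.3 Reduction to a single time step

In this subsection the method is not FSAL. Consider one step, and let $I\subseteq\{0,1\}$ indicate which of its endpoints $u_0,u_1$ are known. Let $\sigma_I$ be the least number of stage values that, together with these endpoints, lie in no proper closed subspace. We write the four numbers as $\sigma_\emptyset,\sigma_0,\sigma_1,\sigma_{01}$.

**Lemma 4.** *Let $S$ be forcing for $m$ steps, and let $S_n$ be its part in step $n$. There are sets $I_n\subseteq\{0,1\}$ such that $\sum_n|I_n|=m-1$ and $|S_n|\ge\sigma_{I_n}$ for all $n$.*

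*Proof.* Put $V_n=\operatorname{span}\{u_{n-1},K_{n,1},\dots,K_{n,\ell}\}$. Start with $X_n=\operatorname{span}\{U_j:j\in S_n\}\subseteq V_n$, and apply the following rules until nothing changes.

1. If a stage value of step $n$ is in $X_n$, add its slope to $X_n$.
2. If $u_n$ belongs to exactly one of $X_n$ and $X_{n+1}$, pass it to the other.

We claim that in the end $X=\sum_nX_n$ satisfies $X\cap V_k=X_k$ for every $k$. The summation map $\bigoplus_nV_n\to V$ has a kernel of dimension $m(\ell+1)-(m\ell+1)=m-1$. This kernel is spanned by the relations that identify the two copies of each interior $u_n$.

Hence, if $v=\sum_nx_n\in V_k$ with $x_n\in X_n$, there are numbers $\alpha_n$ with $\alpha_0=\alpha_m=0$ such that

$$
x_n=\alpha_nu_n-\alpha_{n-1}u_{n-1}\quad(n\ne k),\qquad x_k-v=\alpha_ku_k-\alpha_{k-1}u_{k-1}.
$$

Working from $n=1$ upward and using rule 2, we obtain $\alpha_{k-1}u_{k-1}\in X_k$. Working from $n=m$ downward, we obtain $\alpha_ku_k\in X_k$. Thus $v\in X_k$, which proves the claim.

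By the claim and rule 1, $X$ is closed. So $X=V$, and $X_k=V_k$ for all $k$. Each interior solution was passed at most once. Assign it to the step that received it, or to either adjacent step if it was never passed. The endpoints assigned to step $n$ form the required set $I_n$. ∎

**Theorem 5.** *For a method that is not FSAL, put*

$$
\beta=\min(\sigma_0,\sigma_1),\qquad \rho=\min\Big(\beta,\ \frac{\sigma_\emptyset+\sigma_{01}}2\Big).
$$

*Then*

$$
\sigma(m)=\begin{cases}\sigma_\emptyset+(m-1)\rho,& m\text{ odd},\\ \sigma_\emptyset+\beta+(m-2)\rho,& m\text{ even}.\end{cases}
$$

*In particular, the asymptotic storage per step is $\rho$, a multiple of $1/2$.*

*Proof.* Suppose that $k$ of the sets $I_n$ in Lemma 4 equal $\{0,1\}$. Since $\sum_n|I_n|=m-1$, exactly $k+1$ of them are empty. Therefore

$$
|S|\ge\sigma_\emptyset+k(\sigma_\emptyset+\sigma_{01})+(m-1-2k)\beta .
$$

This value is attained for each $0\le k\le\lfloor(m-1)/2\rfloor$. Let $k+1$ steps of type $\emptyset$ alternate with $k$ steps of type $\{0,1\}$. Put the remaining steps after this block if $\beta=\sigma_0$, and before it otherwise. The steps of type $\emptyset$ are recovered first, and the others receive their endpoints from steps already recovered. Minimizing over $k$ gives the formula. ∎

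### 4.4 Performance analysis

A method has *stage order* at least $q$ if, for every polynomial $\varphi$ of degree at most $q$, the substitution

$$
u_0=\varphi(0),\qquad K_i=\varphi'(c_i)\tag{4}
$$

in one step gives $U_i=\varphi(c_i)$ and $u_1=\varphi(1)$. High stage order is desirable for stiff problems, but it has a price in storage.

**Theorem 6.** *Let the method have stage order at least $q\ge1$.*

*(a) If it is not FSAL, then $\sigma(m)\ge m\lfloor q/2\rfloor+1$.*

*(b) If it is FSAL, $q\ge2$, and all $c_i\in[0,1]$, then $\sigma(m)\ge m(q-1)/2+1$.*

*Proof.* (a) Consider one step with stored stages $S$ and known endpoints $I$, and suppose that $2(|S|+|I|)\le q$. Put

$$
\varphi(\theta)=\prod_{e\in I}(\theta-e)^2\prod_{i\in S}(\theta-c_i)^2 .
$$

Let $X$ be the space of forms that vanish under (4). It contains the given forms, and it is closed because every zero of $\varphi$ is a zero of $\varphi'$.

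If $X=V$, then $\varphi$ vanishes at $0$, at $1$ and at every $c_i$. The polynomial $\psi=\varphi/(\theta(1-\theta))$ then has degree at most $q-2$, vanishes at every $c_i$, and has a positive integral over $[0,1]$. But the stage order gives $\int_0^1\psi=\sum_ib_i\psi(c_i)=0$. So $X$ is proper, and

$$
\sigma_I\ge\lfloor q/2\rfloor+1-|I|.\tag{5}
$$

Summing (5) over the steps by Lemma 4 proves (a).

(b) Scale time so that $t_n=n$. Let $G$ be the space of $C^1$ splines of degree at most $q$ on $[-1,m+1]$ with breakpoints $1,\dots,m-1$. Its dimension is $D=m(q-1)+2$, and no member has more than $D-1$ sign changes [12].

We use a theorem of Jones and Karlovitz [8] on $D$-dimensional spaces of continuous functions with this property. It states that, for any $D-1$ interior points, some nonzero member is alternately nonnegative and nonpositive on the resulting $D$ subintervals.

Suppose that $S$ is forcing and $2|S|\le D-1$. Apply the theorem to the points $\tau_j\pm\varepsilon$, $j\in S$, and place any remaining points in $(-1,-1+\varepsilon)$. Normalize, and let $\varepsilon\to0$ along a subsequence. We obtain a nonzero $\varphi\in G$ with $\varphi\ge0$ and $\varphi(\tau_j)=0$ for $j\in S$.

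The substitution $u_0=\varphi(0)$, $K_j=\varphi'(\tau_j)$ gives $U_j=\varphi(\tau_j)$ and $u_n=\varphi(n)$. Every zero of $\varphi$ in $[0,m]$ is a zero of $\varphi'$, so the forms that vanish under this substitution make up a closed subspace. Since $S$ is forcing, $\varphi$ vanishes at all stage times and step endpoints. On a step where $\varphi\not\equiv0$, the quadrature argument from (a) gives a contradiction. Hence $2\sigma(m)\ge D$. ∎

**Corollary 7.** *The $\ell$-stage methods below have the following minimal storage, in checkpointing units.*

| Method | $\sigma(m)$ | $\kappa(m)$ |
|---|---|---|
| Gauss | $\lfloor m\ell/2\rfloor+1$ | $\lfloor m\ell/2\rfloor+1$ |
| Lobatto IIIA | $\lceil m(\ell-1)/2\rceil+1$ | $\lceil m(\ell-1)/2\rceil+1$ |
| Radau IIA | $m\lfloor\ell/2\rfloor+1$ | between $\lceil m\ell/2\rceil$ and $\lfloor m\ell/2\rfloor+1$ |

*For Lobatto IIIC, $\sigma(m)=m\lfloor(\ell-1)/2\rfloor+1$.*

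*Proof.* The proof of Theorem 1 uses only the linear relations (1). Taking $\delta=0$ shows that $\kappa(m)\le\lfloor N/2\rfloor+1$ for the three families in the table.

*Gauss.* Suppose that $2|S|+|I|\le\ell$ in one step, and use (4) with $\varphi=\prod_{e\in I}(\theta-e)\prod_{i\in S}(\theta-c_i)^2$. Since $0<c_i<1$, the forms that vanish make up a closed subspace. It is proper, because $\varphi(0)$ and the $\varphi'(c_i)$ determine $\varphi$. Thus $2\sigma_I+|I|\ge\ell+1$, and Lemma 4 gives $2\sigma(m)\ge m\ell+1$.

*Lobatto IIIA.* Theorem 6(b) with $q=\ell$ matches the upper bound.

*Radau IIA.* Any $\lfloor\ell/2\rfloor+1$ stages and their slopes determine the collocation polynomial, and the last stage is $u_1$. Hence $\sigma_\emptyset\le\lfloor\ell/2\rfloor+1$ and $\sigma_1\le\lfloor\ell/2\rfloor$. Theorem 5 and Theorem 6(a) with $q=\ell$ now give $\sigma(m)$. Since $A$ is invertible, the $N$ forms $U_j$ are independent, and so $2\kappa(m)\ge N$.

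*Lobatto IIIC.* Here $q=\ell-1$, $c_1=0$, $a_{i1}=b_1$ for all $i$, and $U_\ell=u_1$. Let $\psi$ have degree at most $\ell-1$, with $\psi(0)=u_0$ and $\psi'(c_i)=K_i$ for $i\ge2$. The stage order gives $U_i=\pi(c_i)$ for all $i$, where $\pi=\psi+b_1(K_1-\psi'(0))$.

Since $\pi'(c_i)=K_i$ for $i\ge2$, the last $\lceil\ell/2\rceil$ stages and their slopes determine $\pi$. Thus $\sigma_\emptyset\le\lfloor q/2\rfloor+1$ and $\sigma_1\le\lfloor q/2\rfloor$, and we conclude as for Radau IIA. ∎

The alternate-stage scheme therefore solves both problems exactly for Gauss and Lobatto IIIA methods. For Radau IIA it solves Problem 2 to within one unit.

**Remark 2.** A mono-implicit method has $\sigma_{01}=0$. Inequality (5) thus contains the bound $q\le3$ of Burrage, Chipman and Muir [2].

**Remark 3.** The order conditions give $\sum_ib_i\big(\sum_ja_{ij}c_j^{k-1}-c_i^k/k\big)^2=0$ whenever $2k+1\le p$, where $p$ is the classical order. As is well known [5], a method with positive weights therefore has stage order at least $\lfloor(p-1)/2\rfloor$. If it is not FSAL, Theorem 6 yields

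$$
\rho\ge\lfloor(p-1)/4\rfloor .
$$

Radau IIA methods with odd $\ell$ and Lobatto IIIC methods with even $\ell$ attain this bound.

## 5 Utilization in a discrete adjoint ODE solver

### 5.1 Sufficient memory

The alternate-stage scheme changes neither (1) nor (2). It also needs no advance knowledge of $m$.

**Algorithm 1.** Adjoint computation with the alternate-stage scheme.

1. During the forward sweep, store each odd-numbered stage. At the end, store the last stage.
2. For $n=m,\dots,1$:
   - evaluate the slopes of the stored stages that $\tilde\pi_n$ requires;
   - form $\tilde\pi_n(c_i)$ as in the proof of Theorem 1;
   - take the adjoint step (2).

Table 1 lists the resulting storage for 300 steps. Apart from the stages of the last step, which remain in work space, `CAMS` must store all $N$ stages to avoid recomputation.

*Table 1. Checkpointing units needed to avoid all recomputations for $m=300$.*

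| Method | All stages, $N$ | Algorithm 1 | Exact minimum, $\sigma(m)$ |
|---|---|---|---|
| Backward Euler | 300 | 151 | 1 |
| Crank–Nicolson | 301 | 151 | 151 |
| Gauss, $\ell=2$ | 600 | 301 | 301 |
| Radau IIA, $\ell=3$ | 900 | 451 | 301 |

### 5.2 Limited memory

Now suppose that there are $s\ge1$ units and a fixed, sufficiently large number $w=O(\ell)$ of work vectors. An *offline schedule* is a continuous scheme, exact on a set $\mathcal O$ as in Problem 1, that may also recompute a fixed list of steps. Let $P(m,s)$ be the least number of recomputations among such schedules.

**Proposition 8.** *Let the method not be FSAL, let $\rho>0$, and fix $r>0$. For $m\le rs$,*

$$
P(m,s)=\max(m-s/\rho,\,0)+O(1),
$$

*where the constant depends only on the method, $r$ and $w$.*

*Proof.* Let $R$ be the set of steps recomputed after the forward sweep. For the lower bound we may assume that $|R|<m$. Give the decoder the slopes of these steps for free, so that it can replace each recomputation by vector operations.

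Repeat the proof of Theorem 2, varying only those $\eta$ whose slopes in $R$ agree with those of $\xi$. A hit on a stage in $R$ then receives an answer determined by the call point. The forms of the other stages, taken modulo the slopes in $R$, are those of a sweep of $m-|R|$ steps. We apply the basis construction to these forms and obtain

$$
s+w\ge\sigma(m-|R|)\ge\rho\,(m-|R|-1),
$$

where the second inequality follows from Theorem 5. This is the lower bound.

For the upper bound, put $J=\lceil2r\rho\rceil$ and $k=\lfloor(s-J-2\ell)/\rho\rfloor$. For large $s$ we have $Jk\ge rs\ge m$. Divide the steps into at most $J$ segments of length at most $k$, the last of which has length $\min(k,m)$. Store the initial solution of each segment.

By Theorem 5, a segment has a forcing set of size at most $\rho k+2\ell\le s-J$. Store such a set for the last segment during the forward sweep. Recompute each other segment once, when the reverse sweep reaches it, and store its forcing set then.

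With the arrangement in Theorem 5, any step can be recovered in $O(\ell)$ work vectors by passing endpoints from step to step. This may repeat evaluations of $f$, which are not counted. The schedule uses $\max(m-k,0)$ recomputations.

For the remaining bounded values of $s$, the number $m$ is bounded as well, and `Revolve` uses $O(1)$ recomputations. ∎

For example, Gauss methods need $\max(m-2s/\ell,0)+O(1)$ recomputations in this range. A schedule that only restores stored vectors and recomputes steps, as `CAMS` does, needs at least $m-1-s/\ell$. Up to an additive constant, the gain is the same as doubling the memory.

## 6 Conclusion

The stage values of the classical implicit methods are redundant once evaluations of $f$ are allowed. For the Gauss, Radau IIA and Lobatto IIIA families, storing every other stage avoids all repeated solves, and the recovery error is controlled by the solver residual alone. No linear encoding with such uniform accuracy saves more than one further vector. For exact solves with distinct stage points, continuous encodings and decoders do no better than a smallest forcing set of stage values.

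The lower bounds treat $f$ as a black box, so they do not exclude savings from the structure of a particular equation or from lossy compression. We have counted vectors and solves and have not measured running times. It remains open whether nonlinear encodings can improve on Theorem 3, and how many recomputations are needed when $m/s$ is unbounded.
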